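\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Reach}{\operatorname{Reach}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eb}{\eta_{\mathrm{blind}}}
\newcommand{\en}{\eta_{\mathrm{nest}}}
\newcommand{\ea}{\eta_{\mathrm{any}}}
\newcommand{\sout}{s_{\mathrm{out}}}

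\begin{document}

\title[Sharp Rates for Clustered Abstractions]{How Many Layers Does a Stochastic Abstraction Need? Sharp Rates for Nested and Overlapping Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uncertain Markov decision process (UMDP) abstractions become tighter when reachable sets are used to bound the probability of entering clusters of grid cells. We determine how much can be gained in this way. We consider temporal logic control on a uniform grid of width $h$, where each cell lies in at most $k$ clusters of arbitrary shape. We assume Lipschitz dynamics, regular transition densities, a bounded expected time to decide the specification and, for the lower bounds, a local nondegeneracy condition. If the disturbance distribution is known and $k$ is fixed, then for each such system the smallest gap between the optimal and the certified satisfaction probability has order $h^{k/(k+1)}$. Nested cubes attain this order, so overlap cannot improve it, and the best two-layer abstraction ($k=1$) has a gap of order $\sqrt h$. We also find the order when $k$ grows with $1/h$. If the bounds are instead learned with a Hoeffding margin $\epsilon$, we find the optimal order jointly in $h$ and $\epsilon$ for fixed $k$. Here overlap does help. On sufficiently fine grids the best gap has order $\epsilon^{k/(k+1)}$ for nested clusters and $\epsilon^{1-2^{-k}}$ for overlapping ones. Among clusterings chosen without knowledge of the system, nested cubes have the minimax optimal order.
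\end{abstract}

\maketitle

\section{Introduction}

Finite abstractions make it possible to certify that a stochastic system meets a temporal logic specification with a given probability. For general nonlinear dynamics, the transition probabilities of the abstraction are bounded by checking how often a random reachable set hits a region, or lies inside it. These bounds are weak when the region is a single grid cell. Gracia, Laurenti, Mazo, Abate and Lahijanian \cite{GLMAL} therefore add a second layer of bounds, on disjoint \emph{clusters} of cells, and learn both layers from samples of the disturbance. They leave the shape of the clusters as a hyperparameter, and they name overlapping clusters as a direction for further work.

This paper asks what each layer is worth. We allow every cell to belong to at most $k$ clusters, and we look for the clustering with the smallest \emph{gap} between the optimal satisfaction probability and the certified one. The clusters may be disconnected, may overlap, and may be tailored to the system, the specification and the current state-action pair. The answer separates the two sources of error. The error caused by the grid width $h$ depends on the boundaries of the clusters, and overlap does not reduce its order. The error caused by the statistical margin $\epsilon$ depends on the number of clusters. Overlap does reduce it, and makes its exponent converge to one exponentially in $k$.

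We make four contributions. They hold for reachable-set bounds on uniform grids, under the regularity conditions of Assumption~\ref{ass:reg}. The lower bounds in (i), (ii) and (iv) hold for every individual system that also meets the local Assumption~\ref{ass:nondeg}.
\begin{enumerate}
\item[(i)] For a known disturbance distribution and fixed $k$, the best gap is $\Theta(h^{k/(k+1)})$, and nested cubes attain it.
\item[(ii)] For Hoeffding intervals and fixed $k$, we give matching upper and lower bounds in $(h,\epsilon)$, both for nested and for arbitrary clusters (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For $k\ge2$, overlap improves the order exactly when $h=o(\epsilon)$. Clusters of optimal order can be computed from a second batch of samples, given the regularity constant.
\item[(iii)] For clusters chosen without knowledge of the system, we find the minimax order in $(h,\epsilon)$ and show that nested cubes attain it (Theorem~\ref{thm:blind}).
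\item[(iv)] For a known distribution, we find the best gap up to constants independent of $k$ (Theorem~\ref{thm:deep}). Logarithmically many layers give $h\log(1/h)$, whereas a gap of order $h$ requires $k$ to be at least a power of $1/h$.
\end{enumerate}

\subsection*{Related Work}
Error bounds linear in $h$ are classical for finite horizons and Lipschitz kernels that can be integrated directly \cite{AKLP}. Abstractions built from reachable sets avoid this integration. Within that class, bounds on unions of cells appear in \cite{SLFL}, the two-layer model in \cite{GLMAL}, and arbitrary overlapping clusters in the multi-interval MDPs of \cite{GL25}. The last work proves that set-valued MDPs are at least as tight as any multi-interval MDP, and it notes that no clear method is known for choosing the number and size of the clusters. Experiments in \cite{DARSY} show large gains from the second layer on some benchmarks.

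The closest theoretical results concern convergence. In \cite{GL26a}, set-valued abstractions are shown to be asymptotically optimal, while interval abstractions built from reachable sets are not. Convergence is extended to data-driven set-valued abstractions in \cite{GL26b}. To our knowledge, neither a rate nor a quantitative lower bound over all clusterings was known for the two-layer or the multi-interval model.

Several of our tools come from other areas. The estimate for nested cubes adapts the multiscale argument for empirical Wasserstein distances; see \cite{WB}. The exponent $1-2^{-k}$ is the Minkowski dimension of the set of sums of $k$ unit fractions \cite{CJW}. The counting in Lemma~\ref{lem:row} adapts the covering idea behind that fact to arbitrary coefficients and two budgets. The vertex argument in Lemma~\ref{lem:blind} is in the style of Beck and Fiala \cite{BF}. Binomial trade-offs like the one in Section~\ref{sec:deep} are familiar from data structures and checkpointing \cite{BS,Gri}.

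\section{Problem Formulation}

Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t,w_t),
\end{equation}
with state $x_t\in\R^n$, control $u_t$ in a finite set $U$, and i.i.d.\ disturbances $w_t\in W\subseteq\R^d$ with law $P_W$. Each $f(\cdot,a,\cdot)$ is continuous, and $T(\cdot\mid x,a)$ denotes the transition kernel. Distances and balls refer to the maximum norm. The safe set $X$ is a finite union of \emph{blocks} $j+[0,1)^n$ with $j\in\mathbb Z^n$, and the labeling function $L$ is constant on each block.

The specification is an LTL$_f$ formula, to be satisfied before leaving $X$. Let its deterministic finite automaton \cite{DV} have states $Z$, accepting states $Z_F$ and transition function $\delta$, so that $z_{t+1}=\delta(z_t,L(x_{t+1}))$. A pair $(x,z)$ is \emph{accepting} if $x\in X$ and $z\in Z_F$. It is \emph{live} if $x\in X$, $z\notin Z_F$, and $Z_F$ is reachable from $z$. The process stops at the first pair that is not live.

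Let $p^*(x,z)$ be the supremum over strategies of the probability of stopping at an accepting pair. Let $\tau(x,z)$ be the supremum of the expected number of steps before stopping. For a function $V$ on $\R^n\times Z$, write
\[
V^z(y):=V\big(y,\delta(z,L(y))\big),\qquad T_aV(x,z):=\int V^z(y)\,T(dy\mid x,a).
\]
On live pairs, the Bellman equations $p^*=\max_aT_ap^*$ and $\tau=1+\max_aT_a\tau$ hold \cite{BeSh}.

\begin{assumption}[Regularity]\label{ass:reg}
There is $\Lambda\ge1$ such that, for all $x,y\in X$, $a\in U$, $w\in W$ and Borel sets $B$:
\begin{enumerate}
\item[(i)] $\|f(x,a,w)-f(y,a,w)\|\le\Lambda\|x-y\|$;
\item[(ii)] $T(\cdot\mid x,a)$ has a density bounded by $\Lambda$, and $|T(B\mid x,a)-T(B\mid y,a)|\le\Lambda\|x-y\|$;
\item[(iii)] $\tau\le\Lambda$.
\end{enumerate}
\end{assumption}

Condition (iii) holds for bounded-horizon formulas. It holds for every formula if each step leaves $X$ with probability bounded away from zero. By (ii), if $V$ takes values in an interval of length $\ell$, then $T_aV(\cdot,z)$ is $\ell\Lambda$-Lipschitz on $X$. In particular, $(p^*)^z$ is $\Lambda$-Lipschitz on each block.

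A lower bound for a given system must exclude cases in which the grid causes no error. The next assumption is used only for that purpose.

\begin{assumption}[Nondegeneracy]\label{ass:nondeg}
There are a live pair $(x^\circ,z^\circ)$, an open neighborhood $O\subseteq X$ of $x^\circ$ and $\rho\in(0,1/2]$ such that, for each $a$ that maximizes $T_ap^*(x^\circ,z^\circ)$:
\begin{enumerate}
\item[(i)] $\|f(x,a,w)-f(y,a,w)\|\ge2\rho\|x-y\|$ for all $x,y\in O$ and $w\in W$;
\item[(ii)] on some open cube inside a block, $(p^*)^{z^\circ}$ is not constant and the density of $T(\cdot\mid x,a)$ is at least $\rho$ for all $x\in O$.
\end{enumerate}
\end{assumption}

\begin{problem}\label{prob}
Abstract System~\eqref{eq:sys} on a grid of width $h$, using reachable-set bounds with margin $\epsilon$ and at most $k$ clusters through each cell. Find the order of the smallest achievable difference between $p^*$ and the certified probability, and find clusters that achieve it.
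\end{problem}

\subsection*{Overview of the approach}
We reduce Problem~\ref{prob} to approximating a value function by a linear combination of cluster indicators. Each unit of coefficient costs $\epsilon$ plus about $h$ times the perimeter of its cluster. A cheap approximation gives a small gap (Section~\ref{sec:upper}). If no cheap approximation exists, linear programming duality gives the adversary a harmful transition distribution (Section~\ref{sec:lower}).

\section{Preliminaries on Clustered UMDP Abstractions}

Let $h\le1/4$ be a power of $1/2$, and let $0\le\epsilon\le1/4$. The abstract state space $S$ consists of the half-open grid cubes of side $h$ in $X$, called \emph{cells}, and of $\sout:=\R^n\setminus X$. We identify a subset of $S$ with the union of its elements. We write $J(x)$ for the element containing $x$, and $x_s$ for the center of the cell $s$. The point $x_{\sout}$ is any point outside $X$. A pair $(s,z)$ is live or accepting if $(x_s,z)$ is. For a signed measure $\gamma$ and a function $v$ on $S$, put $\gamma(v):=\sum_s\gamma(s)v(s)$. Functions on $\R^n$ are evaluated at the points $x_s$ in this sum.

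\begin{definition}[Clustering]
A \emph{clustering} assigns a family $Q(s,z,a)$ of subsets of $S$ to each live $(s,z)$ and each $a\in U$. It has \emph{depth} at most $k$ if, in each family, every cell belongs to at most $k$ members. It is \emph{nested} if any two members of a family are disjoint or comparable under inclusion. It is \emph{blind} if it is chosen without reference to $f$, $P_W$ or the samples.
\end{definition}

Let $\Reach(s,a,w):=\{f(x,a,w):x\in s\}$, and let $\widehat P$ be the empirical law of $N$ i.i.d.\ samples from $P_W$. The \emph{exact case} is $\widehat P=P_W$ and $\epsilon=0$.

\begin{definition}[Clustered abstraction, after \cite{GLMAL,GL25}]\label{def:abs}
For a cell $s$, an action $a$ and $q\subseteq S$, put
\[
\underline P(q):=\widehat P\big(\Reach(s,a,w)\subseteq q\big)-\epsilon,\qquad
\overline P(q):=\widehat P\big(\Reach(s,a,w)\cap q\ne\emptyset\big)+\epsilon.
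\]
The set $\Gamma_{s,z,a}$ consists of the distributions $\gamma$ on $S$ with $\underline P(q)\le\gamma(q)\le\overline P(q)$ for all singletons $q$ and all $q\in Q(s,z,a)$.
\end{definition}

Interval MDPs have depth $0$, and the two-layer model has depth $1$. The additional support constraint of \cite{GLMAL} is treated in Remark~\ref{rem:support}.

The certified probability $\underline p$ is the limit of robust dynamic programming, started from the indicator of the accepting pairs. It agrees with $p^*$ off the live pairs, and on live pairs it satisfies
\begin{equation}\label{eq:rdp}
\underline p(s,z)=\max_{a\in U}\min_{\gamma\in\Gamma_{s,z,a}}\gamma(\underline p^z).
\end{equation}
The quantity in Problem~\ref{prob} is
\[
\gap:=\sup_{(x,z)\text{ live}}\big(p^*(x,z)-\underline p(J(x),z)\big).
\]

Given $(s,a)$, let $\mu$ and $\widehat\mu$ be the laws of $J(f(x_s,a,w))$ under $P_W$ and $\widehat P$. Put $v_z(s'):=\inf_{y\in s'}(p^*)^z(y)$. Let $\Ev$ be the event that, for all live $(s,z)$, all $a$, and all sets $q$ constrained in $\Gamma_{s,z,a}$,
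\begin{gather}
\underline P(q)\le P_W(\Reach\subseteq q),\qquad \overline P(q)\ge P_W(\Reach\cap q\neq\emptyset),\label{eq:E1}\\
\overline P(q)-\underline P(q)\le3\epsilon+P_W(\Reach\text{ meets both $q$ and its complement}),\label{eq:E2}\\
\widehat\mu(v_z)\le\mu(v_z)+\epsilon.\label{eq:E3}
\end{gather}

\begin{proposition}\label{prop:event}
Let the clustering have depth at most $k$ and be independent of the samples. Put $M:=(k+1)|S|^2|Z||U|$. If $\epsilon^2\ge\log(4M/\alpha)/(2N)$, then $\Ev$ has probability at least $1-\alpha$. In the exact case, $\Ev$ always holds. On $\Ev$, we have $\underline p(J(x),z)\le p^*(x,z)$ for all $(x,z)$.
\end{proposition}
\begin{proof}
There are at most $M$ intervals, so $\Ev$ consists of at most $4M$ one-sided deviation bounds for means of $[0,1]$-valued variables. By Hoeffding's inequality, each fails with probability at most $e^{-2N\epsilon^2}$. The exact case is immediate. By \eqref{eq:E1}, the law of $J(f(x,a,w))$ belongs to $\Gamma_{s,z,a}$ for each $x\in s$. The last claim follows by induction on the iterations.
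\end{proof}

For $k\ge1$, our results involve three rates. With $G_i:=\sum_{0\le j<i}n^j$ and $0^0:=1$, they are
\begin{align*}
\eb&:=\max_{0\le i\le k}\big(\epsilon^{G_i}h^{k-i}\big)^{1/(G_{i+1}+k-i)},\\
\en&:=(h+\epsilon)^{k/(k+1)},\\
\ea&:=\max_{0\le i\le k}\big(\epsilon^{2^i-1}h^{k-i}\big)^{1/(2^i+k-i)}.
\end{align*}
All three equal $h^{k/(k+1)}$ in the exact case. Each rate $\eta$ satisfies $\max\{h,\epsilon\}\le\eta<1$. For fixed $k$, we also have $\eta\to0$ and $\eta/(h+\epsilon)\to\infty$ as $h+\epsilon\to0$.

\section{Construction of Optimal Clusterings}\label{sec:upper}

In this section we prove the following theorem, and then show how to obtain its clusterings from data. The letter $C$ denotes constants that depend only on $n$, $\Lambda$ and $X$.

\begin{theorem}[Achievable gaps]\label{thm:upper}
Let Assumption~\ref{ass:reg} hold and let $k\ge1$. There are three clusterings of depth at most $k$, independent of the samples, with the following properties on $\Ev$.
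\begin{enumerate}
\item[(a)] The first is blind, consists of nested cubes, and has $\gap\le Ck\,\eb$.
\item[(b)] The second is nested and has $\gap\le Ck\,\en$.
\item[(c)] The third uses $k$ partitions of $X$ for each automaton state, and has $\gap\le Ck\,\ea$.
\end{enumerate}
\end{theorem}

\subsection{From Approximation to Certification}
For $q\subseteq S$, let $\bd(q)$ be the volume of the set of points $y$ such that the closed ball $B(y,\Lambda h)$ meets both $q$ and its complement. For a function $v$ on $\R^n$ and a family $Q$, define
\[
\cost(v,Q):=\inf_{(c_q)}\Big\{\Big\|v-\sum_qc_q\one_q\Big\|_\infty+\sum_q|c_q|\big(\epsilon+\bd(q)\big)\Big\},
\]
where $q$ ranges over $Q\cup\{X\}$. Let $\mathcal V$ be the class of functions $\R^n\to[-1,1]$ that vanish outside $X$ and are $2\Lambda$-Lipschitz on each block.

To handle the unbounded horizon, we charge a penalty $\lambda\in(0,1/\Lambda]$ per step. Let $V$ equal $p^*$ off the live pairs, and on the live pairs let it solve
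\begin{equation}\label{eq:pen}
V=-\lambda+\max_aT_aV.
\end{equation}
Since $T_a\tau\le\tau-1\le(1-1/\Lambda)\tau$, the right side is a monotone contraction in the norm $\sup|\cdot|/\tau$ over live pairs. It maps $p^*$ below itself and $p^*-\lambda\tau$ above itself. Hence $V$ exists and $p^*-\lambda\tau\le V\le p^*$. It follows that $V^z\in\mathcal V$.

\begin{lemma}\label{lem:cert}
Suppose that $\cost(V^z,Q(s,z,a))\le\lambda/(4\Lambda)$ for all live $(s,z)$ and all $a$. Then $\gap\le\Lambda(\lambda+h)$ on $\Ev$.
\end{lemma}
\begin{proof}
Let $\gamma\in\Gamma_{s,z,a}$, and let $q$ be a constrained set. Both $\gamma(q)$ and $\mu(q)$ lie in $[\underline P(q),\overline P(q)]$. Moreover, $\Reach(s,a,w)\subseteq B(f(x_s,a,w),\Lambda h)$. So \eqref{eq:E2} and the density bound give
\[
|\gamma(q)-\mu(q)|\le3\epsilon+\Lambda\bd(q).
\]
This also holds for $q=X$, whose complement is a singleton. Every combination $\sum c_q\one_q$ is constant on each element of $S$. Therefore
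\[
\gamma(V^z)\ge T_aV(x_s,z)-3\Lambda\cost(V^z,Q(s,z,a)).
\]
For an action attaining the maximum in \eqref{eq:pen}, the right side is at least $V(x_s,z)+\lambda/4$.

Let $\zeta:=\max_{s,z}\big(V(x_s,z)-\underline p(s,z)\big)$. If $\zeta>0$, it is attained at a live pair. At that pair \eqref{eq:rdp} gives $\underline p(s,z)\ge V(x_s,z)+\lambda/4-\zeta$, a contradiction. Thus $\underline p(s,z)\ge V(x_s,z)\ge p^*(x_s,z)-\Lambda\lambda$. The Lipschitz continuity of $p^*$ completes the proof.
\end{proof}

\subsection{Cubes, Bands and Digits}
The first construction serves all of $\mathcal V$ at once.

\begin{lemma}[Cubes]\label{lem:cubes}
Let $1=\ell_0\ge\ell_1\ge\dots\ge\ell_k\ge h$ be powers of $1/2$. Let $Q$ consist of the dyadic cubes in $X$ with sides $\ell_1,\dots,\ell_k$. Then, for all $v\in\mathcal V$,
\[
\cost(v,Q)\le C\Big(\ell_k+\sum_{j=1}^k\ell_{j-1}\big(h/\ell_j+\epsilon/\ell_j^n\big)\Big).
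\]
\end{lemma}
\begin{proof}
Give each cube of layer $1$ the value of $v$ at its center as coefficient. Give each cube of a later layer the difference between the values at its center and at the center of its parent. The sum telescopes and is within $\Lambda\ell_k$ of $v$. Layer $j$ has at most $C\ell_j^{-n}$ cubes, each with $|c_q|\le\Lambda\ell_{j-1}$ and $\bd(q)\le Ch\ell_j^{n-1}$.
\end{proof}

The following scales balance the terms of this bound. They reappear in the lower bound for blind clusterings.

\begin{lemma}\label{lem:scales}
Let $\eta=\eb$ and $\ell_0=1$, and put $\ell_j=\max\{\ell_{j-1}h/\eta,\ (\ell_{j-1}\epsilon/\eta)^{1/n}\}$. Then $\ell_0>\ell_1>\dots>\ell_k=\eta$, and
\begin{equation}\label{eq:scales}
\max\{h/\ell_j,\ \epsilon/\ell_j^n\}=\eta/\ell_{j-1}\qquad(1\le j\le k).
\end{equation}
\end{lemma}
\begin{proof}
Identity \eqref{eq:scales} restates the recursion. Put $\Phi_1(\ell)=\ell h/\eta$ and $\Phi_2(\ell)=(\ell\epsilon/\eta)^{1/n}$. Both maps are nondecreasing, so $\ell_k$ is the largest value at $1$ of a composition of $k$ of them. Since $h\le\eta$, we have $\Phi_1\circ\Phi_2\le\Phi_2\circ\Phi_1$. Hence
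\[
\ell_k=\max_{0\le i\le k}\Phi_2^i\big(\Phi_1^{k-i}(1)\big)=\max_{0\le i\le k}\big((h/\eta)^{k-i}(\epsilon/\eta)^{G_i}\big)^{1/n^i}.
\]
The $i$th term is at most $\eta$ if and only if $\epsilon^{G_i}h^{k-i}\le\eta^{G_{i+1}+k-i}$, and the cases of equality correspond. So $\ell_k=\eta<1$. The map $\max\{\Phi_1,\Phi_2\}$ is strictly increasing, so the sequence decreases strictly.
\end{proof}

The other two constructions follow the values of a given $v\in\mathcal V$. For a shift $\xi\in[0,1/2)$ and a cell $s$, put
\begin{equation}\label{eq:chi}
\chi(s):=\tfrac14\big(v(x_s)+1\big)+\xi\in[0,1).
\end{equation}
Choose positive integers $b_1,\dots,b_k$, and let $B_j:=b_1\cdots b_j$, with $B_0=1$. The $j$th digit of $\chi$ is $d_j:=\lfloor B_j\chi\rfloor\bmod b_j$. The \emph{bands} of layer $j$ are the level sets of $\lfloor B_j\chi\rfloor$. The \emph{digit classes} of layer $j$ are the level sets of $d_j$.

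Bands are nested. A digit class merges up to $B_{j-1}$ bands and crosses the clusters of earlier layers. Merging does not shorten the boundaries, but the margin $\epsilon$ is paid only once for the whole class.

\begin{lemma}[Bands and digits]\label{lem:digits}
For each $v\in\mathcal V$ and each of the two families, some shift $\xi$ gives the corresponding bound:
\begin{align*}
\cost(v,\mathrm{bands})&\le C\Big(1/B_k+\sum_{j=1}^kb_j(h+\epsilon)\Big),\\
\cost(v,\mathrm{digit\ classes})&\le C\Big(1/B_k+\sum_{j=1}^kb_j\big(h+\epsilon/B_{j-1}\big)\Big).
\end{align*}
\end{lemma}
\begin{proof}
We have $\sum_jd_j/B_j=\lfloor B_k\chi\rfloor/B_k$. So the function $\big(4\sum_jd_j/B_j-1-4\xi\big)\one_X$ is within $4/B_k+\Lambda h$ of $v$. In either family it is a combination of $\one_X$ and cluster indicators, with coefficients at most $4/B_{j-1}$ in layer $j$. The term $\one_X$ costs at most $C(h+\epsilon)$. Layer $j$ has at most $B_j$ bands, or at most $b_j$ digit classes. It therefore suffices to show, for a uniformly random $\xi$, that
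\begin{equation}\label{eq:shift}
\mathbb E\sum_{q\text{ in layer }j}\bd(q)\le ChB_j.
\end{equation}

A ball of radius $\Lambda h$ meets at most $C$ cells, hence at most $C$ clusters of the layer. The centers of the balls that meet $X$ without lying inside one block have volume at most $Ch$. If a ball lies inside one block, then $\chi$ varies by at most $Ch$ over the cells that it meets. These cells then belong to a single band, except with probability at most $ChB_j$. Integration over the center gives \eqref{eq:shift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta$ be the rate in question. We first show that each $v\in\mathcal V$ has a family of the required type with cost at most $C_1k\eta$, where $C_1$ depends only on $n$, $\Lambda$ and $X$.

For (a), round the scales of Lemma~\ref{lem:scales} up to powers of $1/2$ and apply Lemma~\ref{lem:cubes}. For (b), use bands with $b_j=\lceil(h+\epsilon)^{-1/(k+1)}\rceil$.

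For (c), use digit classes with $b_j=\lceil\min\{\eta/h,\ \eta B_{j-1}/\epsilon\}\rceil$, where $\eta/0=\infty$. The minimum is at least $1$, so $b_j(h+\epsilon/B_{j-1})\le4\eta$. Since $B_j$ is nondecreasing, there is $i\in\{0,\dots,k\}$ such that the second entry attains the minimum for $j\le i$ and the first does for $j>i$. Then $B_j\ge B_{j-1}^2\eta/\epsilon$ for $j\le i$, and so
\[
B_k\ge(\eta/\epsilon)^{2^i-1}(\eta/h)^{k-i}\ge1/\eta
\]
by the definition of $\ea$.

Now put $\lambda=4\Lambda C_1k\eta$. If $\lambda>1/\Lambda$, the claims follow from $\gap\le1$. Otherwise, use the family built for $v=V^z$ at each triple $(s,z,a)$, and apply Lemma~\ref{lem:cert}.
\end{proof}

\subsection{Learning the Clusters}
Bands and digit classes depend on $V$, and thus on the unknown $P_W$. An uncertified estimate of $V$ is enough to build them.

\begin{proposition}\label{prop:pilot}
Let Assumption~\ref{ass:reg} hold with a known $\Lambda$, and let $\epsilon$ be as in Proposition~\ref{prop:event}. From $N$ further independent samples, one can construct clusterings for which the bounds in Theorem~\ref{thm:upper}(b) and (c) each hold with probability at least $1-2\alpha$.
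\end{proposition}
\begin{proof}
Fix $\lambda\in(0,1/\Lambda]$, and put $\zeta:=2\Lambda^2(h+\epsilon)$. We may assume $\zeta\le1/2$, since otherwise the bounds are trivial. Let $\widehat T_a$ be the version of $T_a$ on $S\times Z$ that uses the law of $J(f(x_s,a,w))$ under the new samples. By Hoeffding's inequality and Lipschitz continuity, with probability at least $1-\alpha$ we have, at all live $(x_s,z)$ and for all $a$,
\[
|\widehat T_aV-T_aV|\le\zeta,\qquad \widehat T_a\tau\le T_a\tau+\zeta\le\tau-\tfrac12.
\]
The empirical version of \eqref{eq:pen} is then a monotone contraction in the same weighted norm. It maps $V+2\zeta\tau$ below itself and $V-2\zeta\tau$ above itself. So its fixed point $\widehat V$ is within $2\zeta\Lambda$ of $V$ at the cell centers.

On live pairs, let $\widetilde V(x,z)$ be the minimum over cells $s$ of $\widehat V(s,z)+2\Lambda\|x-x_s\|$, truncated to $[-1,1]$. On other pairs let $\widetilde V=V$, which is known. Then $\widetilde V^z\in\mathcal V$ and $\|\widetilde V-V\|_\infty\le C(h+\epsilon)$. Build the families for $\widetilde V^z$. The choice of the shift involves only volumes, so it does not require $P_W$. The cost of these families for $V^z$ is at most $C_1k\eta+C(h+\epsilon)\le C_2k\eta$, with $C_2$ independent of $\lambda$. Take $\lambda=4\Lambda C_2k\eta$ and conclude as before. Proposition~\ref{prop:event} applies conditionally on the new samples.
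\end{proof}

\begin{remark}[Strategy synthesis]
For nested families, the minimization in \eqref{eq:rdp} is solved by the classical greedy method for laminar constraints; see \cite{Fuj}. Sort the states by value, and start each at the positive part of its lower bound. Process the clusters from the innermost outward, ending with $S$ and the interval $[1,1]$. In each cluster, fill the cheapest spare capacity until the lower bound is met. Then discard the most expensive spare capacity until the upper bound cannot be exceeded. This takes $O(|S|\log|S|+k|S|)$ operations. For digit classes, the minimization is a linear program, as in \cite{GL25}.
\end{remark}

\section{Limits of Clustered Abstractions}\label{sec:lower}

We now show that the rates of Theorem~\ref{thm:upper} cannot be improved for fixed $k$. For the last two rates, this holds system by system.

\begin{theorem}[Lower bounds for each system]\label{thm:lower}
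Let Assumptions~\ref{ass:reg} and~\ref{ass:nondeg} hold and let $k\ge1$. There is $c>0$, depending on the system, the specification and $k$, such that the following holds whenever $h+\epsilon\le c$. On $\Ev$, every clustering of depth at most $k$ has $\gap\ge c\,\ea$, and every nested one has $\gap\ge c\,\en$.
\end{theorem}

\subsection{Distributions Available to the Adversary}
Let $D$ be a box of cells inside a block, with at least two cells per side. Let $\partial q$ be the number of pairs of cells of $D$ that share a face and have exactly one member in $q$. A signed measure $\nu$ on the cells of $D$ is \emph{admissible} for a family $Q$ if
\begin{equation}\label{eq:adm}
\nu(D)=0,\qquad|\nu(s')|\le h^n\ \ (s'\in D),\qquad|\nu(q)|\le\epsilon+h^n\partial q\ \ (q\in Q).
\end{equation}

\begin{lemma}\label{lem:slack}
Let $(s,z)$ be live, $a\in U$ and $\rho\in(0,1/2]$. Suppose that $\Reach(s,a,w)$ contains the open ball of radius $\rho h$ about $f(x_s,a,w)$ for every $w$. Suppose also that $T(\cdot\mid x_s,a)$ has density at least $\rho$ on $D$. Put $c_0:=\rho^2/(2n)$. Then, on $\Ev$, every $\nu$ admissible for $Q(s,z,a)$ satisfies
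\[
\min_{\gamma\in\Gamma_{s,z,a}}\gamma(\underline p^z)\le T_ap^*(x_s,z)+\epsilon/2-c_0|\nu(v_z)|.
\]
\end{lemma}
\begin{proof}
Let $q$ be a constrained set. For each pair counted by $\partial q$, consider the points of the cell outside $q$ at distance less than $\rho h$ from the common face. This slab has probability at least $\rho^2h^n$, and no point lies in more than $n$ slabs. If $f(x_s,a,w)$ lies in a slab, then it is outside $q$ while the reachable set meets $q$. The same argument applies to the complement of $q$. With \eqref{eq:E1}, we obtain
\[
\overline P(q)\ge\mu(q)+2c_0h^n\partial q,\qquad\underline P(q)\le\mu(q)-2c_0h^n\partial q.
\]
Definition~\ref{def:abs} also gives $\overline P(q)\ge\widehat\mu(q)+\epsilon$ and $\underline P(q)\le\widehat\mu(q)-\epsilon$. Hence $\gamma_0:=(\mu+\widehat\mu)/2$ satisfies both bounds on $q$ with slack at least $\epsilon/2+c_0h^n\partial q$.

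Each cell $s'$ of $D$ has $\partial\{s'\}\ge1$ and $c_0|\nu(s')|\le\mu(s')/2$. Thus both measures $\gamma_0\pm c_0\nu$ belong to $\Gamma_{s,z,a}$. Finally, $\underline p^z\le v_z$ by Proposition~\ref{prop:event}, and $\gamma_0(v_z)\le T_ap^*(x_s,z)+\epsilon/2$ by \eqref{eq:E3}.
\end{proof}

\begin{remark}[Learned support]\label{rem:support}
The abstraction of \cite{GLMAL} also imposes $\gamma(C(s,a))\ge1-\epsilon_c$, and omits the intervals outside $C(s,a)$. Suppose that this constraint is sound and that $C(s,a)$ contains the sampled successors. Then $\widehat\mu$ vanishes outside $C(s,a)$, so $\gamma_0\pm c_0\nu\le\mu$ there, and both measures satisfy the constraint. Omitting intervals only enlarges $\Gamma_{s,z,a}$. Our lower bounds therefore cover that abstraction as well.
\end{remark}

\subsection{Clusters Tailored to the System}
It is enough to study one row of cells, numbered $1,\dots,m$. Let $v$ be a function on the row with
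\begin{equation}\label{eq:row}
|v(i+1)-v(i)|\le\Lambda h\quad(i<m),\qquad|v(m)-v(1)|\ge\Delta>0.
\end{equation}
Given a family $Q$ of subsets of the row, let $E$ be the maximum of $\nu(v)$ subject to \eqref{eq:adm} with $n=1$.

\begin{lemma}\label{lem:row}
Let $Q$ have depth at most $k$, and put $\bar E:=E+h+\epsilon$. Then $\bar E\ge c\,\ea$. If $Q$ is nested, then $\bar E\ge c\,\en$. Here $c>0$ depends only on $k$, $\Lambda$ and $\Delta$.
\end{lemma}
\begin{proof}
By linear programming duality, there is a function $g=g_0+\sum_qc_q\one_q$, with $g_0$ constant, such that
\begin{equation}\label{eq:dual}
h\sum_i|v(i)-g(i)|+\sum_q|c_q|(\epsilon+h\,\partial q)=E\le\bar E.
\end{equation}
We show that the values of $g$ are too concentrated to follow $v$ unless $\bar E$ is large.

Fix an ordering of the clusters by nonincreasing $|c_q|$. Let $a_1(i),\dots,a_k(i)$ be the coefficients of the clusters containing $i$, in this order and padded with zeros. Put $g_j:=g_0+a_1+\dots+a_j$. Choose $\kappa\in(0,1]$ with $(2k^2+2\Lambda)\kappa\le\Delta/2$. Starting from $H_0=1$, define
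\[
\theta_j:=\frac{\kappa}{H_{j-1}},\qquad
H_j:=\min\Big\{\frac{2\bar E}{h\theta_j},\ \frac{H_{j-1}\bar E}{\epsilon\theta_j}\Big\}.
\]
For the claim about nested families, replace the second entry by $2\bar E/(\epsilon\theta_j)$. If $\epsilon=0$, that entry is infinite. In all cases $H_j$ is nondecreasing and $\theta_j\le1$. Let $A_0$ be the whole row, and let $A_j:=\{i\in A_{j-1}:|a_j(i)|\ge\theta_j\}$.

\emph{Step 1: $g_j$ takes at most $H_j$ values on $A_j$.} This is clear for $j=0$. For $j\ge1$, call $q$ \emph{heavy} if $|c_q|\ge\theta_j$. By \eqref{eq:dual}, there are at most $\bar E/(\epsilon\theta_j)$ heavy clusters, and their numbers $\partial q$ sum to at most $\bar E/(h\theta_j)$.

For $i\in A_j$, the value $g_j(i)$ is determined by the set of heavy clusters containing $i$. Along the row, this set changes only at the boundary of a heavy cluster. So there are at most $1+\bar E/(h\theta_j)\le2\bar E/(h\theta_j)$ values. Also, on $A_j$ the function $g_j$ is $g_{j-1}$ plus a heavy coefficient. By induction, it takes at most $H_{j-1}\bar E/(\epsilon\theta_j)$ values. If $Q$ is nested, the set of heavy clusters containing $i$ is determined by its smallest member, which gives at most $2\bar E/(\epsilon\theta_j)$ values.

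\emph{Step 2: $H_k\bar E$ is bounded below.} On $A_j\setminus A_{j+1}$, with $j<k$, we have $|g-g_j|\le k\theta_{j+1}=k\kappa/H_j$. On $A_k$ we have $g=g_k$. By Step 1, the range of $g$ is covered by at most $(k+1)H_k$ intervals of total length at most $2k^2\kappa$.

By \eqref{eq:row}, the intervals $[v(i)-\Lambda h,v(i)+\Lambda h]$ cover an interval of length $\Delta$. By \eqref{eq:dual}, at most $\kappa/h$ indices have $|v(i)-g(i)|>\bar E/\kappa$. The intervals of the other indices lie within $\bar E/\kappa+\Lambda h$ of the range of $g$. Therefore
\[
\Delta\le2\Lambda\kappa+2k^2\kappa+2(k+1)H_k\big(\bar E/\kappa+\Lambda h\big).
\]
Since $h\le\bar E$, the choice of $\kappa$ gives $H_k\bar E\ge c_1$, with $c_1>0$ depending only on $k$, $\Lambda$ and $\Delta$.

\emph{Step 3: solving the recursion.} Fix $i\in\{0,\dots,k\}$, with $i=0$ if $\epsilon=0$. Use $H_j\le H_{j-1}^2\bar E/(\kappa\epsilon)$ for $j\le i$, and $H_j\le2H_{j-1}\bar E/(\kappa h)$ for $j>i$. This gives
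\[
c_1\le\bar E\Big(\frac{\bar E}{\kappa\epsilon}\Big)^{2^i-1}\Big(\frac{2\bar E}{\kappa h}\Big)^{k-i}.
\]
Solving for $\bar E$ and maximizing over $i$ proves the first claim. In the nested case $H_k=\big(2\bar E/(\kappa\max\{h,\epsilon\})\big)^k$, which proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s=J(x^\circ)$ and $z=z^\circ$, and let $\eta$ be the rate in question. For small $h$ we have $s\subseteq O$. We bound the inner minimum in \eqref{eq:rdp} for each action.

Suppose first that $a$ does not maximize $T_ap^*(x^\circ,z)$. The choice $\gamma=\mu$ bounds the minimum by $T_ap^*(x_s,z)$. By continuity, this is below $p^*(x_s,z)$ by a positive constant when $h$ is small.

Now let $a$ be a maximizer. By Assumption~\ref{ass:nondeg}(i) and invariance of domain, $f(\cdot,a,w)$ maps the open ball of radius $r<h/2$ about $x_s$ onto an open set. The boundary of this set is at distance at least $2\rho r$ from $f(x_s,a,w)$. Letting $r\to h/2$ gives the ball required in Lemma~\ref{lem:slack}.

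The cube of Assumption~\ref{ass:nondeg}(ii) contains two points that differ in one coordinate only and at which $(p^*)^z$ differs. By continuity, there are $c_2,\Delta>0$ such that, for all small $h$, the cube contains a box $D$ of cells with the following property. It consists of between $c_2h^{1-n}$ and $h^{1-n}$ parallel rows, and $v_z$ satisfies \eqref{eq:row} on each of them.

Restricting $Q(s,z,a)$ to a row preserves the depth bound and nestedness. Take an optimizer of $E$ on each row, multiply it by $h^{n-1}$, and add the results. The sum $\nu$ satisfies \eqref{eq:adm}. By Lemma~\ref{lem:row}, $\nu(v_z)\ge c_2(c\eta-h-\epsilon)$. Lemma~\ref{lem:slack} then bounds the minimum by
\[
p^*(x_s,z)+\epsilon/2-c_0c_2(c\eta-h-\epsilon).
\]
Since $U$ is finite and $\eta/(h+\epsilon)\to\infty$, the theorem follows.
\end{proof}

\subsection{Clusters Chosen in Advance}
The rate $\eb$ deteriorates with the dimension. No other blind choice of shapes avoids this.

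\begin{theorem}[Minimax optimality of cubes]\label{thm:blind}
Let $X=[0,2)\times[0,1)^{n-1}$, let there be one action, and let the specification be $x_0,x_1,x_2\in X$. For each $k\ge1$ there is $c=c(n,k)>0$ with the following property. If $h+\epsilon\le c$, then for every blind clustering of depth at most $k$ there is a system with $\gap\ge c\,\eb$ on $\Ev$. This system satisfies Assumption~\ref{ass:reg} with a constant $\Lambda$ that depends only on $n$.
\end{theorem}

The proof uses a consequence of the edge-isoperimetric inequality in the grid \cite{BL}: a nonempty set $A\subseteq\{1,\dots,m\}^n$ with $|A|\le m^n/2$ is joined to its complement by at least $|A|^{1-1/n}$ grid edges.

\begin{lemma}\label{lem:blind}
Let $D=[0,1)^n$, let $Q$ have depth at most $k$, and let $h+\epsilon$ be small in terms of $n$ and $k$. There are an admissible $\nu$ and a $1$-Lipschitz function $\psi$ on $\R^n$, vanishing outside $D$, with $\nu(\psi)\ge c\,\eb$. Here $c=c(n,k)>0$.
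\end{lemma}
\begin{proof}
Replace each cluster by its intersection with $D$, and discard the empty ones. Take $\eta=\eb$ and the scales of Lemma~\ref{lem:scales}, and put $\ell_{k+1}=0$. Say that $q$ has \emph{type} $j\in\{1,\dots,k+1\}$ if $\ell_j^n<\vol(q)\le\ell_{j-1}^n$. Every cell misses at least one type. So there are a type $j$ and a set $Y$ of cells, with $\vol(Y)\ge1/(k+1)$, that meets no cluster of type $j$. Call the clusters of types below $j$ \emph{large}. Their volumes sum to at most $k$, so there are at most $k\ell_{j-1}^{-n}$ of them.

Put $\kappa=1/(4(k+1)^2)$. Split $D$ into dyadic cubes, called \emph{tiles}, of side $\ell\in(\kappa\ell_{j-1}/2,\kappa\ell_{j-1}]$. Since $\ell_{j-1}\ge\eta$, we have $\ell\ge h$ when $h+\epsilon$ is small. Consider the functions $\sigma:D\to[-1,1]$ that are constant on tiles and satisfy $\int_{Y\cap q}\sigma=0$ for $q=D$ and for all large $q$. They form a nonempty polytope with at most $(k+1)\ell_{j-1}^{-n}$ equality constraints. Let $\sigma$ be a vertex. Then $|\sigma|<1$ on at most that many tiles, whose total volume is at most $(k+1)\kappa^n\le1/(4(k+1))$.

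Put $\theta:=\eta/\ell_{j-1}\le1$ and $\nu(s'):=\theta h^n\sigma(x_{s'})\one_Y(x_{s'})$. This measure gives mass zero to $D$, to the large clusters and to the clusters of type $j$. Any other cluster has $\vol(q)\le\ell_j^n$, with $j\le k$. Also $\ell_j^n\le\ell_1^n\le1/2$ when $h+\epsilon$ is small. So \eqref{eq:scales} and the isoperimetric inequality give
\[
|\nu(q)|\le\theta\vol(q)\le\epsilon+h\vol(q)^{1-1/n}\le\epsilon+h^n\partial q.
\]
Thus $\nu$ is admissible.

For $y\in D$, let $\psi(y)$ be $\sigma(y)$ times the distance from $y$ to the boundary of its tile. Extended by zero, $\psi$ is $1$-Lipschitz, and $\sigma\psi\ge0$ on $D$. The points within $\ell/(8n(k+1))$ of the boundary of their tile have volume at most $1/(4(k+1))$. Hence $\sigma\psi\ge\ell/(8n(k+1))$ on a subset of $Y$ of volume at least $1/(2(k+1))$. It follows that
\[
\nu(\psi)\ge\theta\int_Y\sigma\psi-h\ge\frac{\theta\ell}{16n(k+1)^2}-h.
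\]
Since $\theta\ell\ge\kappa\eta/2$ and $\eta/h\to\infty$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Fix a cell $s\subseteq X\setminus D$, and let $z$ be the automaton state after reading $x_0\in s$. Apply Lemma~\ref{lem:blind} to $Q(s,z,a)$. Consider the two systems
\[
f_\pm(x,a,w)=x\pm\psi(x)e_1+w,
\]
where $w$ has density $6^{-n}(1+w_1/6)$ on $[-3,3]^n$, and $w_1$ is its first coordinate. This density has bounded variation and the horizon is bounded. So both systems satisfy Assumption~\ref{ass:reg} with $\Lambda=\Lambda(n)$. The reachable set from $s$ is $s+w$, so Lemma~\ref{lem:slack} applies with $\rho=6^{-n}/2$.

Since $|\psi|\le1/2$, integration over $X$ gives
\[
(p_\pm^*)^z(y)=2\cdot6^{-n-1}\big(7-y_1\mp\psi(y)\big)\qquad(y\in D).
\]
The measure $\nu$ has total variation at most $1$. Hence one of the two systems has $|\nu(v_z)|\ge2\cdot6^{-n-1}\nu(\psi)-\Lambda h$. Lemma~\ref{lem:slack} and $\eb/(h+\epsilon)\to\infty$ complete the proof.
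\end{proof}

\section{Clusterings of Growing Depth}\label{sec:deep}

In the exact case, we can let $k$ depend on $h$ in any way. Define
\[
R_k(y):=\min\Big\{r\in\{1,2,\dots\}:\binom{r+k+1}{k+1}\ge y\Big\}.
\]

\begin{theorem}[All depths]\label{thm:deep}
Consider the exact case under Assumption~\ref{ass:reg}. For all $k\ge1$, some nested clustering of depth at most $k$ has $\gap\le ChR_k(1/h)$. If Assumption~\ref{ass:nondeg} also holds, then for $h\le c$ every clustering of depth at most $k$ has $\gap\ge c\,hR_k(1/h)$. The constants $C,c>0$ do not depend on $k$ or $h$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $v\in\mathcal V$, $B=1/h$ and $r=R_k(B)$. Take the intervals $I$ and coefficients $c_I$ of Lemma~\ref{lem:binom}, and let $\chi$ be as in \eqref{eq:chi}. The clusters $q_I:=\{s:\lfloor B\chi(s)\rfloor\in I\}$ are nested and have depth at most $k$. The function
\[
4h\sum_Ic_I\one_{q_I}-(1+4\xi)\one_X
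\]
is within $4h(r+1)+\Lambda h$ of $v$, and $4h\sum_Ic_I\le4r$. Each $q_I$ is defined by two thresholds on $\chi$. So the argument for \eqref{eq:shift} gives $\mathbb E\bd(q_I)\le Ch$. Some shift therefore has cost at most $Chr$, and we conclude as in Theorem~\ref{thm:upper}.

\emph{Lower bound.} We show that $E\ge c\,hR_k(1/h)$ for any row satisfying \eqref{eq:row}, with $c$ depending only on $\Lambda$ and $\Delta$. Since $\epsilon=0$ and $hR_k(1/h)\le1$, the proof of Theorem~\ref{thm:lower} then applies with this bound in place of Lemma~\ref{lem:row}.

Form a graph on $\{0,\dots,m\}$. Join $i-1$ to $i$ for each $i$. Also join $i$ to $j$ whenever $\{i+1,\dots,j\}$ is a maximal run of consecutive cells in a cluster. Each unit segment is spanned by at most $k+1$ edges. Let $y=\Delta/(4\Lambda h)$, which exceeds $1$ for small $h$, and let $r=\lceil R_k(y)/2\rceil$. Let $F(i)$ be the smaller of $r$ and the graph distance from $i$ to $\{0,m\}$.

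Apply Lemma~\ref{lem:tree} to breadth-first trees of height at most $r-1$ rooted at $0$ and at $m$. Since $2r-2\le R_k(y)-1$, we get
\[
|\{i:F(i)<r\}|\le2\binom{2r-2+k+1}{k+1}\le2y.
\]

Put $\nu(i)=h\big(F(i-1)-F(i)\big)$. The total mass is zero, and each cell or maximal run has mass at most $h$ in absolute value. A cluster other than the whole row has at most $\partial q$ maximal runs. So $\nu$ and $-\nu$ are admissible. Summation by parts gives
\[
E\ge h\Big|\sum_{i=1}^{m-1}F(i)\big(v(i+1)-v(i)\big)\Big|\ge hr(\Delta-2y\Lambda h)\ge\tfrac14\Delta\,hR_k(y).
\]
Finally, $\binom{r+k+1}{k+1}=\prod_{j=1}^{k+1}(1+r/j)$, and the first factor at least doubles when $r\ge1$ is tripled. Thus $R_k(2y)\le3R_k(y)$ for all $y$. It follows that $R_k(1/h)\le3^{\lceil\log_2(4\Lambda/\Delta)\rceil}R_k(y)$, where we may assume $\Delta\le1$.
\end{proof}

\begin{corollary}
Consider the exact case under Assumptions~\ref{ass:reg} and~\ref{ass:nondeg}, as $h\to0$.
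\begin{enumerate}
\item[(a)] Uniformly for $2\le k+1\le\frac12\log(1/h)$, the best gap has order $k\,h^{k/(k+1)}$, and nested cubes attain it. At the upper end of this range, the order is $h\log(1/h)$.
\item[(b)] A gap of $O(h)$ requires depth at least $h^{-c}$, for some $c>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $K=k+1$. The bound $\binom{r+K}{K}\le(e(1+r/K))^K$ gives $R_k(y)\ge K(y^{1/K}/e-1)$. In (a) we have $h^{-1/K}\ge e^2$, so the lower bound matches Theorem~\ref{thm:upper}(a). In (b), $R_k(1/h)$ must be bounded by some $r$, and then $1/h\le\binom{r+K}{r}\le(K+1)^r$.
\end{proof}

\section{Case Studies}

We illustrate the results analytically. Consider $x_{t+1}=F(x_t,u_t)+w_t$, with Gaussian noise of full rank and each $F(\cdot,a)$ continuously differentiable. Assumption~\ref{ass:reg} holds for every LTL$_f$ formula. Assumption~\ref{ass:nondeg} holds at any live pair such that $x^\circ$ is interior to $X$, the Jacobians of the optimal actions are invertible at $x^\circ$, and $(p^*)^{z^\circ}$ is not constant on some block.

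Table~\ref{tab} lists the resources needed for a gap of $\eta$ under our assumptions, when $N$ and $\epsilon$ are related as in Proposition~\ref{prop:event}.

\begin{table}[h]
\centering
\caption{Exponents of $1/\eta$ needed for a gap of $\eta$, up to logarithmic factors in $N$. Each resource is minimized with the other one unrestricted. The blind column is a worst case over systems.}\label{tab}
\begin{tabular}{ccccc}
\toprule
Depth & States & $N$, blind & $N$, nested & $N$, overlapping\\
\midrule
$1$ & $2n$ & $2n+2$ & $4$ & $4$\\
$2$ & $3n/2$ & $2n+2/(n+1)$ & $3$ & $8/3$\\
$3$ & $4n/3$ & $2n+2/(n^2+n+1)$ & $8/3$ & $16/7$\\
$k$ & $n+n/k$ & $2n+2/G_k$ & $2+2/k$ & $2+2/(2^k-1)$\\
\bottomrule
\end{tabular}
\end{table}

For the two-layer model, the results give a rule for the cluster size. Cubes of side about $\sqrt h+\epsilon^{1/(n+1)}$ have the best order among blind clusterings. A single layer of bands lowers the sample exponent from $2n+2$ to $4$. No choice of shape lowers the state exponent $2n$, but a third layer lowers it to $3n/2$.

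For $k\ge2$, overlap improves on nesting exactly when $h=o(\epsilon)$. Indeed, if $h\ge c\epsilon$, the term $i=0$ of $\ea$ already has the order of $\en$. If $h=o(\epsilon)$, the terms $i=0,1$ are $o(\en)$ because they contain a positive power of $h$. The remaining terms are $o(\en)$ because $2^i+k-i>k+1$.

The saving in samples must therefore be paid for with a finer grid. For example, at depth two,
\[
\ea=\max\{h^{2/3},\ (h\epsilon)^{1/3},\ \epsilon^{3/4}\}.
\]
The coarsest possible grid, $h\asymp\eta^{3/2}$, needs $\epsilon=O(\eta^{3/2})$. The widest possible margin, $\epsilon\asymp\eta^{4/3}$, needs $h=O(\eta^{5/3})$.

\section{Conclusion}

For regular, nondegenerate systems on uniform grids, we have found the optimal accuracy of clustered abstractions built from reachable sets. The number of clusters through a cell determines the order of the discretization error, and nested clusters attain it. Overlap reduces the statistical error, because one confidence interval can serve many bands of the value function.

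The results do not cover noise of lower dimension than the state, as in the pendulum and unicycle examples of \cite{GLMAL}. They also do not cover intervals obtained by integrating the kernel directly. The exponents of $\epsilon$ are specific to a uniform margin. The lower bounds for the exact case apply to any intervals satisfying \eqref{eq:E1}, since those contain the exact ones. The sharp rates for variance-dependent margins remain open.

\appendix

\section{Two Combinatorial Lemmas}

\begin{lemma}\label{lem:binom}
Let $r,k\ge0$ and $B\le\binom{r+k+1}{k+1}$. There are a nested family of intervals $I\subseteq\{0,\dots,B-1\}$ of depth at most $k$, and coefficients $c_I\ge0$, such that
\[
\sum_Ic_I\le rB,\qquad 0\le i-\sum_Ic_I\one_I(i)\le r\quad(0\le i<B).
\]
\end{lemma}
\begin{proof}
If $k=0$, $r=0$ or $B=0$, the empty family works. Otherwise, use Pascal's rule to write $B=B'+B''$, with $B'\le\binom{r+k}{k+1}$ and $B''\le\binom{r+k}{k}$. On the first $B'$ integers, use the family for $(r-1,k)$. Make the last $B''$ integers one interval with coefficient $B'$, and inside it use the translated family for $(r,k-1)$. The coefficients sum to at most $(r-1)B'+B'+rB''=rB$. The other claims follow by induction.
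\end{proof}

\begin{lemma}\label{lem:tree}
Consider a rooted tree of height at most $r$ whose vertices are distinct integers. If each unit segment is spanned by at most $K$ edges, then the tree has at most $\binom{2r+K}{K}$ vertices.
\end{lemma}
\begin{proof}
We use induction on $K$. For $K=0$ the tree is a single vertex. For $K\ge1$, delete the edges of the paths from the root to the smallest and the largest vertex. These edges span every unit segment between those two vertices. So in each remaining component, every unit segment is spanned by at most $K-1$ edges.

Each component is rooted at a vertex of the two paths. One such vertex has depth $0$, and at most two have any given depth $j\ge1$. A component rooted at depth $j$ has height at most $r-j$. The number of vertices is therefore at most
\[
\binom{2r+K-1}{K-1}+2\sum_{j=1}^r\binom{2(r-j)+K-1}{K-1}\le\sum_{i=0}^{2r}\binom{i+K-1}{K-1}=\binom{2r+K}{K}.\qedhere
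\]
\end{proof}

\end{document}
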